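# Limits of Subspace Decompositions for the K-user Linear Computation Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Tuninetti proposed a linear program for the $K$-user Linear Computation Broadcast Channel (K-LCBC) whose coefficients are ranks of certain sums and intersections of the users' subspaces. This paper bounds what any refinement of that approach can achieve. Over every fixed finite field, we construct two instances in which *all* iterated sums and intersections have the same ranks, yet whose capacities differ by a factor of at least $(\frac14-o(1))\ln K/\ln\ln K$. Hence no scheme whose rate depends only on these ranks, linear or not, is within a constant factor of capacity. The converse uses a finite-field Kakeya inequality. For linear schemes we determine the best worst-case factor to within $1/2$ when the field has more than $K$ elements. A new linear program is always within a factor $(K+3)/4$ of capacity, and no rank-based linear scheme can guarantee less than $(K+1)/4$, even against the best linear code.

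## I. Introduction

In the LCBC of Sun and Jafar [2], a server broadcasts to users who each know some linear functions of its data and demand others. The *capacity* is the least broadcast rate that serves them all. It is known for two users [2] and three users [3], and generic symmetric instances are studied in [4]. For two and three users it is a function of the ranks of a few sums and intersections of subspaces.

Ma and Tuninetti [1] carry this approach to $K$ users. Let $U_k$ be the span of user $k$'s side information and demand. Their linear program (LP) uses subspaces such as $U_1\cap U_2$ and $U_1\cap(U_2+U_3)$. They omit deeper ones, such as $(U_1+U_2)\cap(U_3+U_4)$, and ask what the omission costs. They also leave open a comparison with a converse. We allow a scheme to use every such subspace, at every depth, and ask how close to capacity it can get.

Two earlier results are closest to ours. Yao and Jafar [3] showed that the joint entropies of demands and side information do not yield a tight converse for three users. For a different problem, distributed linear computation, Sun [5] showed that even the ranks of all sums and intersections do not determine capacity: two configurations of four lines in a plane have capacities $2$ and $3/2$. We also hide information in the slopes of distinct lines. To make the gap grow with $K$, we need a converse for arbitrary codes that detects these slopes. We obtain it from the polynomial method for Kakeya sets [6], [7].

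*Contributions.*

- Theorem IV.1 shows that, over any fixed field, ranks do not determine the capacity to within any constant factor.
- Theorem IV.2 gives an LP over all sums and intersections. Its value is achievable by linear codes and is at most $(K+3)/4$ times the capacity.
- Theorem IV.3 shows that, for $q>K\ge3$, rank-based linear schemes cannot guarantee a factor below $(K+1)/4$.

We also show that the LP of [1] can exceed the capacity by a factor $K/3$ and that, as printed, it can fall below the capacity.

*Paper Organization.* Section II gives the model, Section III the subspace lattice and three lemmas, and Section IV the main results. Section V contains examples and Section VI concludes. Longer proofs are in the Appendices.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$ and, for subspaces, $\mathrm{rk}(A|B)=\dim(A+B)-\dim B$. The algebraic closure of $\mathbb F_q$ is $\overline{\mathbb F}$, and subspaces keep their names when scalars are extended. "Generic" means "in a nonempty Zariski-open subset" of a vector space over $\overline{\mathbb F}$. Finitely many generic conditions can be met at once.

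## II. System Model

Each data instance is a uniform vector in $\mathbb F_q^d$. User $k\in[K]$ knows the values of a subspace $V'_k$ of linear forms and demands those of a subspace $V_k$. Put $U_k=V'_k+V_k$.

A code maps $L$ independent data instances to a broadcast $X\in\mathbb F_q^N$, from which every user decodes without error. Its rate is $R=N/L$. The capacity $C$ is the infimum of $R$ over all codes, and $C_{\rm lin}$ is the infimum over $\mathbb F_q$-linear codes. In both cases $L$ is unrestricted.

Fix a code. For a subspace $W$, let $\mathbf FW$ denote the values of its forms on the $L$ instances. In $q$-ary units, define

$$g(W)=\tfrac1L H(\mathbf FW\mid X),\qquad h(W)=\tfrac1L I(\mathbf FW;X)=\dim W-g(W).$$

Both functions are nondecreasing, with $h(0)=0$ and $h\le R$. The function $g$ is submodular, which is the functional submodularity used in [3]. Equivalently,

$$h(A+B)+h(A\cap B)\ge h(A)+h(B).\tag{1}$$

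Decodability gives $g(U_k)=g(V'_k)$, so

$$h(U_k)-h(Z)=\mathrm{rk}(U_k|Z)\quad\text{whenever }V'_k\subseteq Z\subseteq U_k.\tag{2}$$

## III. The Subspace Lattice

Two $K$-user instances over $\mathbb F_q$ are *rank-equivalent* if every expression built from the $V_k$ and $V'_k$ with $+$ and $\cap$ has the same dimension in both. A *rank-based scheme* assigns to each instance a rate of at least $C$, and assigns equal rates to rank-equivalent instances. It is *linear* if the rate is always at least $C_{\rm lin}$. Only the rate is restricted. The code may depend on the instance in any way.

Our lower bounds use *plane instances*. The data consist of $D$ pairs $(a_i,b_i)$, called planes. User $k$ has a home plane $j(k)$ and two slopes $t_k,s_k$. It

$$\text{knows } a_i+t_kb_i\ \text{ for all } i\ne j(k),\qquad\text{and demands } a_{j(k)}+s_kb_{j(k)}.$$

Each user thus has one line in each plane. The instance is *proper* if these $K$ lines are distinct in every plane. It is *aligned* if $s_k=t_k$ for all $k$.

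**Lemma 1.** Proper plane instances with the same field, $D$ and home planes are rank-equivalent. An aligned instance has $C_{\rm lin}\le2$.

*Proof.* Each $V_k$ and $V'_k$ is a direct sum, over the planes, of $0$ or user $k$'s line. Sums and intersections are therefore computed plane by plane. Distinct lines meet in $0$ and span their plane, whatever their slopes. This proves the first claim.

For the second, send $\sum_i a_i$ and $\sum_i b_i$. User $k$ forms $\sum_i(a_i+t_kb_i)$ and subtracts its side information. ∎

The next lemma says that a large set of slopes contains one that is almost as informative as any given slope. It is a conditional, restricted-slope variant of the entropic Kakeya inequality of Green and Ruzsa [7]. Appendix A proves it by the method of multiplicities [6].

**Lemma 2.** Let $\emptyset\ne T\subseteq\mathbb F_Q$ and $\delta=\log_Q(1+Q/|T|)$. Let $A,B\in\mathbb F_Q^n$ and $\Theta$ be finite random variables with a rational joint distribution. For every $s\in\mathbb F_Q$ there is $t\in T$ such that, in $Q$-ary units,

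$$H(A+tB\mid\Theta)\ge H(A+sB\mid\Theta)-\delta n.$$

Let $\Lambda$ be the finite lattice generated from $0$, the $V'_k$ and the $U_k$ by $+$ and $\cap$. For $W\in\Lambda$, write $W_k=W\cap U_k$.

**Lemma 3.** Let $Y\subseteq W$ lie in $\Lambda$, and let $\lambda_1,\dots,\lambda_K,\rho\ge0$ satisfy

$$\rho\,\mathrm{rk}(W|Y')\le\sum_j\lambda_j\,\mathrm{rk}(W_j|Y')\quad\text{for all }Y'\in\Lambda\text{ with }Y\subseteq Y'\subseteq W.\tag{3}$$

(i) Every nondecreasing submodular function $g$ on $\Lambda$ satisfies

$$\rho\,[g(W)-g(Y)]\le\sum_j\lambda_j\,[g(W_j+Y)-g(Y)].$$

(ii) Suppose the weights are rational and $L$ is sufficiently divisible. For generic $\mathbf B_j\in\overline{\mathbb F}^{L\lambda_j\times L\rho}$, the following map is onto:

$$\prod_jW_j^{L\lambda_j}\to(W/Y)^{L\rho},\qquad(\Phi_j)_j\mapsto\sum_j\Phi_j\mathbf B_j \bmod Y.$$

Part (i) is a Brascamp–Lieb inequality. Appendix B proves both parts by the critical-subspace induction of [8], carried out inside a lattice as in [9]. A connection between such inequalities and ranks of generic block matrices appears in [10].

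## IV. Main Results for the K-LCBC

**Theorem IV.1 (all codes).** Let $q$ be a prime power, $D\ge2$ and $K\ge q(2D+1)^D$. There are rank-equivalent $K$-user instances $\mathcal I_0,\mathcal I_1$ over $\mathbb F_q$ with

$$C(\mathcal I_1)\ge\frac{D+1}{4}\,C_{\rm lin}(\mathcal I_0)>0.$$

Consequently, for fixed $q$ and $K\to\infty$, every rank-based scheme exceeds the capacity of some $K$-user instance by a factor of at least $(\frac14-o(1))\ln K/\ln\ln K$.

**Remark 1.** Rank-based converses lose the same factor. So does every converse that uses only the properties of $g$ and $h$ in Section II, even on subspaces outside $\Lambda$.

To see this, take $g$ from a code for $\mathcal I_0$ and transfer it to the isomorphic lattice of $\mathcal I_1$. Extend it to all subspaces by

$$\hat g(W)=\min_{Y\in\Lambda}\,[g(Y)+\mathrm{rk}(W|Y)].$$

This agrees with $g$ on $\Lambda$. Both $\hat g$ and $\dim-\hat g$ are nondecreasing, and the latter is at most the rate of the code. Submodularity follows by taking the sum and intersection of two minimizers. □

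**Theorem IV.2 (a scheme on the whole lattice).** Take variables $\lambda_{W,k},\rho_W\ge0$ for $0\ne W\in\Lambda$ and $k\in[K]$. Let $R_\Lambda$ be the minimum of

$$\sum_W\Big(\sum_k\lambda_{W,k}-\rho_W\Big)$$

subject to the following constraints, for all $k\in[K]$ and $W,Y,Z\in\Lambda$ with $W\neq 0$:

$$\rho_W\,\mathrm{rk}(W|Y)\le\sum_{j\ne k}\lambda_{W,j}\,\mathrm{rk}(W_j|Y)\qquad(Y\subseteq W),\tag{4}$$

$$\sum_{W:\,W_k\not\subseteq Z}\lambda_{W,k}\ge\mathrm{rk}(U_k|Z)\qquad(V'_k\subseteq Z\subseteq U_k).\tag{5}$$

Then, for every $K$-user instance over every finite field,

$$C_{\rm lin}\le R_\Lambda\le\frac{K+3}{4}\,C.$$

**Remark 2.** Inclusions can be read from ranks, so $R_\Lambda$ is rank-based. From the subspace $W$, user $k$ receives $\lambda_{W,k}$ symbols. The server imposes $\rho_W$ generic linear relations on all these symbols and saves as many transmissions.

Both kinds of multicast message in [1] are special cases, with unit weights on a set $\mathcal S$ of users:

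- A common message has $W=\bigcap_{k\in\mathcal S}U_k$ and $\rho_W=|\mathcal S|-1$.
- Serving $\mathcal S$ with $|\mathcal S|-1$ symbols has $W=\sum_{k\in\mathcal S}\big(U_k\cap\sum_{j\in\mathcal S\setminus\{k\}}U_j\big)$ and $\rho_W=1$.

The size of $\Lambda$ can grow with $d$, and we make no claim of computational efficiency. □

**Theorem IV.3 (linear codes).** For $q>K\ge3$ there are rank-equivalent $K$-user instances over $\mathbb F_q$ with

$$C_{\rm lin}(\mathcal I_0)\le2,\qquad C_{\rm lin}(\mathcal I_1)=\frac{K+1}{2}.$$

Hence, for such $q$ and $K$, the best worst-case factor of a rank-based linear scheme lies in $[\frac{K+1}4,\frac{K+3}4]$. This holds whether the factor is measured against $C$ or against $C_{\rm lin}$.

The three theorems are proved in Appendices C, D and E.

## V. Examples

### A. Proper plane instances

Let $K\ge3$. Here $U_j\cap U_k=0$ for $j\ne k$, so the LP of [1] has $\lambda_{\mathcal S}=0$ for $|\mathcal S|\ge2$. Each remaining message costs at least $2/3$ per demanded symbol. That LP therefore has value at least $2K/3$. On an aligned instance this is at least $K/3$ times the capacity.

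In Theorem IV.2, take $W$ to be the whole space, $\lambda_{W,k}=1$ and $\rho_W=(K-1)/2$. Constraint (5) is immediate, and (4) can be checked plane by plane:

- Where $Y$ is $0$, it reads $2\rho_W\le K-1$.
- Where $Y$ is a line, it follows from $\rho_W\le K-2$.
- Where $Y$ is the whole plane, both sides vanish.

Thus

$$R_\Lambda\le(K+1)/2.\tag{6}$$

### B. A constraint missing from the LP of [1]

Let the data be $(x_2,x_3,x_4,u,v)$ and $K=4$.

| User | Knows | Demands |
|---|---|---|
| 1 | $x_2+x_3+x_4$ | $x_2,\ x_3,\ u+v$ |
| 2 | $u$ | $x_2$ |
| 3 | $v$ | $x_3$ |
| 4 | $v$ | $x_4$ |

We use the notation of [1], reading the undefined symbol $\mathsf{LC}$ in its theorem as $\mathsf{LS}$. Set $\lambda_{12}=\lambda_{13}=\lambda_{14}=1$ and all other variables to zero.

We have $U_{1j}=\langle x_j\rangle$, which verifies the constraints of users 2, 3 and 4. Any two of these lines are independent modulo $V'_1$. Moreover, $U_{1(23)}$ and $U_{1(24)}$ each have rank 3 modulo $V'_1$. These facts verify the constraints of user 1. So the LP has value at most 3.

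However, $C\ge7/2$. Every code has $h(U_1)\ge3$, $h(U_2)\ge1$ and $h(U_3+U_4)\ge2$. By (1),

$$h(\langle x_2\rangle)\ge h(U_1)+1-R,\qquad h(\langle x_3,x_4\rangle)\ge h(U_1)+2-R.$$

By (1) and (2), the left sides sum to at most $h(\langle x_2,x_3,x_4\rangle)=h(U_1)-1$. Hence $2R\ge h(U_1)+4\ge7$.

The printed LP is therefore not always achievable. It lacks a constraint for $U_{12}+U_{13}+U_{14}$, which (5) supplies.

## VI. Conclusion

No collection of further sums and intersections brings a rank-based scheme within a constant factor of capacity for all $K$. For linear schemes and $q>K$, the best worst-case factor is $K/4+O(1)$, and an explicit LP attains it.

Two gaps remain. For nonlinear rank-based schemes, our bounds place the best factor between order $\ln K/\ln\ln K$ and $(K+3)/4$. For linear schemes, the additive gap of $1/2$ is open, as is the order of growth over a fixed small field.

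## Appendix A: Proof of Lemma 2

The case $n=0$ is trivial, so assume $n\ge1$. Multiplicities of zeros are defined by Hasse derivatives. We use three facts from [6].

- If $S\subseteq\mathbb F_Q^r$ and $|S|\binom{m+r-1}{r}<\binom{u+r}{r}$, then some nonzero polynomial of degree at most $u$ vanishes on $S$ with multiplicity at least $m$.
- A derivative of order $i$ lowers a multiplicity by at most $i$. Restriction to a line does not lower it.
- The multiplicities of a nonzero polynomial of degree at most $u$, summed over $\mathbb F_Q^r$, total at most $uQ^{r-1}$.

*Step 1: all directions.* Let $S\subseteq\mathbb F_Q^{n+1}$. Suppose that for each $b\in\mathbb F_Q^n$ there is $a$ with $(t,a+tb)\in S$ for all $t\in T$. We claim that

$$|S|\ge Q^{(1-\delta)(n+1)}.$$

Suppose not. Put $u=\ell Q-1$ and $m=\ell+\lceil\ell Q/|T|\rceil$. Then $u/m\to Q^{1-\delta}$ as $\ell\to\infty$. So for large $\ell$, some nonzero $P$ of degree $u_0\le u$ vanishes on $S$ with multiplicity at least $m$. Let $P_0$ be its top homogeneous part.

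Fix $b$, the corresponding $a$, and a multi-index $\mathbf i$ on the last $n$ variables with $|\mathbf i|<\ell$. The univariate polynomial $P^{(\mathbf i)}(t,a+tb)$ has at least $|T|(m-\ell)>u$ zeros, counted with multiplicity. It is therefore zero.

If $|\mathbf i|\le u_0$, its coefficient of $t^{u_0-|\mathbf i|}$ is $P_0^{(\mathbf i)}(1,b)$, which must vanish. If $|\mathbf i|>u_0$, that derivative vanishes trivially. Hence the nonzero polynomial $P_0(1,\cdot)$ has multiplicity at least $\ell$ everywhere. This gives $\ell Q^n\le uQ^{n-1}$, a contradiction.

*Step 2: any set of directions.* Let $\Gamma\subseteq\mathbb F_Q^n\times\mathbb F_Q^n$ be nonempty. Put

$$\mathcal B=\{b:(a,b)\in\Gamma\},\qquad S_t=\{a+tb:(a,b)\in\Gamma\}.$$

A union of $w$ independent uniform translates of $\mathcal B$ misses at most $Q^n\exp(-w|\mathcal B|/Q^n)$ points in expectation. So at most $(1+n\ln Q)Q^n/|\mathcal B|$ translates $\mathcal B+v$ suffice to cover $\mathbb F_Q^n$.

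Step 1 applies to the union of the sets $\{t\}\times(S_t+tv)$ over these $v$ and all $t\in T$. Therefore

$$\max_{t\in T}|S_t|\ge\frac{Q^{1-\delta}}{|T|(1+n\ln Q)}\;Q^{-\delta n}\,|\mathcal B|.\tag{7}$$

*Step 3: entropies.* Let $M$ be a multiple of all denominators of the joint distribution. Fix a sequence $\theta^M$ whose type is the law of $\Theta$. Let $\Gamma$ consist of all $(a^M,b^M)$ whose joint type with $\theta^M$ is the given law.

Then $\mathcal B$ and $S_t$ are conditional type classes, of sizes $Q^{M(H(B|\Theta)+o(1))}$ and $Q^{M(H(A+tB|\Theta)+o(1))}$. Applying (7) in dimension $nM$ and letting $M\to\infty$ gives

$$\max_{t\in T}H(A+tB\mid\Theta)\ge H(B\mid\Theta)-\delta n.\tag{8}$$

The lemma is trivial if $s\in T$. Otherwise, for $t\in T$,

$$A+tB=(t-s)\big[B+(t-s)^{-1}(A+sB)\big].$$

Apply (8) to the pair $(B,A+sB)$ and the slope set $\{(t-s)^{-1}:t\in T\}$. ∎

## Appendix B: Proof of Lemma 3

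We use induction on $\mathrm{rk}(W|Y)$. The cases $W=Y$ and $\rho=0$ are trivial, so scale to $\rho=1$.

Both conclusions survive an increase of $\lambda$. For (ii), append zero rows. They also survive convex combinations. For (ii), take rational combinations and use block-diagonal matrices. Surjectivity is an open condition, so one successful choice of matrices suffices.

The vectors $\lambda\ge0$ satisfying (3) form a rational polyhedron. Each of its points dominates a convex combination of vertices, with rational coefficients if the point is rational. We may therefore assume that $\lambda$ is a vertex.

*Case 1: (3) is strict for every $Y'$ with $Y\subsetneq Y'\subsetneq W$.* A vertex has $K$ independent tight constraints, so only one coordinate $\lambda_j$ is nonzero. Taking $Y'=W_j+Y$ in (3) gives $W_j+Y=W$. Taking $Y'=Y$ then gives $\lambda_j\ge1$. Both conclusions follow.

*Case 2: (3) is tight at some $Y'$ with $Y\subsetneq Y'\subsetneq W$.* The hypothesis clearly holds for the pair $Y'\subseteq W$. For $Y\subseteq Y''\subseteq Y'$ we have

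$$\mathrm{rk}(W_j|Y'')-\mathrm{rk}(W_j|Y')=\mathrm{rk}(Y'_j|Y'').$$

Subtracting the tight constraint shows that the hypothesis also holds for $Y\subseteq Y'$. The induction hypothesis applies to both pairs.

For (i), add the two resulting inequalities and use

$$g(W_j+Y')-g(Y')+g(Y'_j+Y)\le g(W_j+Y).$$

This is submodularity for $W_j+Y$ and $Y'$, whose intersection is $Y'_j+Y$.

For (ii), choose matrices that are generic for both pairs. First match a given target modulo $Y'$. Then remove the error, modulo $Y$, using columns in $Y'_j\subseteq W_j$. ∎

## Appendix C: Proof of Theorem IV.1

*Construction.* Let $Q=q^e$ be the largest power of $q$ not exceeding $K$, so that $Q>(2D+1)^D$. Choose disjoint sets $T_1,\dots,T_D\subseteq\mathbb F_Q$, each of size $\lfloor Q/D\rfloor\ge\max\{2,Q/(2D)\}$. For these sets, Lemma 2 has

$$\delta\le\log_Q(2D+1)\le1/D.$$

Let $\pi$ permute each $T_j$ without fixed points. We define two plane instances over $\mathbb F_Q$, each with one user for every $t\in\bigcup_jT_j$. User $t\in T_j$ knows $a_i+tb_i$ for all $i\ne j$. It demands

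$$a_j+tb_j\ \text{ in }\mathcal I_0,\qquad a_j+\pi(t)\,b_j\ \text{ in }\mathcal I_1.$$

Both instances are proper. By Lemma 1 they are rank-equivalent, and $\mathcal I_0$ has a linear code of rate 2.

*Converse.* Fix any code for $\mathcal I_1$. Now $a_i,b_i\in\mathbb F_Q^L$, and entropies are $Q$-ary. For $0\le j\le D$, put

$$\Theta_j=(X,a_{\le j},b_{\le j}),\qquad M_j=\max_{s\in\mathbb F_Q}H(a_{>j}+s\,b_{>j}\mid\Theta_j).$$

Then $M_0\le DL$ and $M_D=0$.

Let $t\in T_j$. Together, $\Theta_{j-1}$ and $a_{\ge j}+tb_{\ge j}$ determine $X$ and the side information of user $t$. They therefore determine $a_j+\pi(t)b_j$. They also include $a_j+tb_j$. Since $\pi(t)\ne t$, they determine $(a_j,b_j)$. The chain rule gives

$$H(a_{\ge j}+tb_{\ge j}\mid\Theta_{j-1})=H(a_j,b_j\mid\Theta_{j-1})+H(a_{>j}+tb_{>j}\mid\Theta_j).$$

The left side is at most $M_{j-1}$. By Lemma 2, some $t\in T_j$ makes the last term at least $M_j-\delta(D-j)L$. Hence

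$$M_{j-1}-M_j\ge H(a_j,b_j\mid\Theta_{j-1})-\delta(D-j)L.$$

Sum over $j\in[D]$. The entropy terms add up to $H(a,b\mid X)=2DL-H(X)$, so

$$\frac{H(X)}L\ge D-\delta\,\frac{D(D-1)}2\ge\frac{D+1}2.$$

*Passing to $\mathbb F_q$ and $K$ users.* Regard each symbol of $\mathbb F_Q$ as $e$ symbols of $\mathbb F_q$. Composition with the field trace identifies $\mathbb F_Q$-linear forms with $\mathbb F_q$-linear forms. This identification preserves sums and intersections and multiplies all dimensions by $e$. So the instances remain rank-equivalent.

In $q$-ary units, $0<C_{\rm lin}(\mathcal I_0)\le2e$ and $C(\mathcal I_1)\ge e(D+1)/2$. Duplicating the same user in both instances brings the number of users to $K$ and changes none of these properties.

A rank-based scheme assigns to $\mathcal I_0$ the same rate as to $\mathcal I_1$, which is at least $C(\mathcal I_1)$. Finally, for fixed $q$, the largest admissible $D$ is $(1+o(1))\ln K/\ln\ln K$. ∎

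## Appendix D: Proof of Theorem IV.2

The LP is feasible, by unicast. Its objective is nonnegative, by (4) with $Y=0$. It therefore has a rational optimum.

*Construction of Multicast Messages.* Fix such an optimum and a sufficiently divisible $L$. For each $W$, choose generic matrices $\mathbf B_{W,j}\in\overline{\mathbb F}^{L\lambda_{W,j}\times L\rho_W}$. By (4) and Lemma 3(ii), for every $k$ the map

$$(\Phi_j)_{j\ne k}\mapsto\sum_{j\ne k}\Phi_j\mathbf B_{W,j}$$

is onto $W^{L\rho_W}$. It remains onto after tensoring with $\overline{\mathbb F}^L$, that is, for forms on $L$ data instances.

Let $\mathcal M_W$ be the vector space of tuples $(\Phi_j)_{j\in[K]}$ in which $\Phi_j$ has $L\lambda_{W,j}$ columns from $W_j\otimes\overline{\mathbb F}^L$ and

$$\sum_j\Phi_j\mathbf B_{W,j}=0.$$

Surjectivity has two consequences. First, any single $\Phi_k$ can be prescribed arbitrarily within $\mathcal M_W$. Second, the stacked matrix $(\mathbf B_{W,j})_j$ has full column rank. The columns of a tuple therefore span at most $L(\sum_j\lambda_{W,j}-\rho_W)$ dimensions.

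The server picks one tuple for each $W$ and sends the values of a basis of its span. The rate is at most $R_\Lambda$.

*Decoding Correctness.* We use the rank form of Rado's theorem [11]. Given subspaces $A_1,\dots,A_n$, the largest dimension spanned by one vector from each is

$$\min_{I\subseteq[n]}\Big(\dim\sum_{i\in I}A_i+n-|I|\Big).$$

Fix $k$. Apply the theorem to $L\lambda_{W,k}$ copies of $\big((W_k+V'_k)/V'_k\big)\otimes\overline{\mathbb F}^L$ for each $W$. Any subfamily $I$ sums to $(Z/V'_k)\otimes\overline{\mathbb F}^L$ for some $Z\in\Lambda$ with $V'_k\subseteq Z\subseteq U_k$. All copies with $W_k\not\subseteq Z$ lie outside $I$. By (5), the minimum is at least $L\,\mathrm{rk}(U_k|V'_k)$.

So a generic point of $\prod_W\mathcal M_W$ serves user $k$, and hence one point serves all users. It is defined over some $\mathbb F_{q^s}$. As in [3], packing $s$ data instances into one instance over $\mathbb F_{q^s}$ gives an $\mathbb F_q$-linear code of the same rate. Thus $C_{\rm lin}\le R_\Lambda$.

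*Comparison with Capacity.* Fix any code of rate $R$, with functions $g,h$, and put $c=(K+3)/4$. We prove the following by induction on $\dim W$.

**Claim.** For each $W\in\Lambda$ there is a nonnegative solution of (4), of cost at most $c\,h(W)$, such that for all $k$ and all $Z\in\Lambda$,

$$\sum_{W':\,W'_k\not\subseteq Z}\lambda_{W',k}\ge h(W_k)-h(Z).\tag{9}$$

For $W=\sum_kU_k$, equation (2) turns (9) into (5). The claim then gives $R_\Lambda\le cR$, which proves the theorem.

For $W=0$, take the zero solution. If $h(Y)=h(W)$ for some $Y\subsetneq W$ in $\Lambda$, then (1), applied to $Y$ and $W_k$, gives $h(Y_k)=h(W_k)$. The solution for $Y$ then works for $W$.

Otherwise, for each $Y\subsetneq W$ in $\Lambda$, define

$$\mu_j(Y)=\frac{h(W_j)-h(Y_j)}{h(W)-h(Y)}.$$

By (1) and monotonicity, $\mu(Y)\in[0,1]^K$.

*Step 1: from entropies to ranks.* Suppose that $\lambda\ge0$ and $\langle\lambda,\mu(Y)\rangle\ge\rho$ for all $Y\subsetneq W$. We show that

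$$\sigma:=\min_{Y\subsetneq W}\frac{\sum_j\lambda_j\,\mathrm{rk}(W_j|Y)}{\mathrm{rk}(W|Y)}\ge\rho.$$

Let $Y$ attain the minimum. Lemma 3(i) applies to $Y\subseteq W$ with $\sigma$ in place of $\rho$. Subtract its conclusion from the equality defining $\sigma$, and then use (1):

$$\begin{aligned}\sigma[h(W)-h(Y)]&\ge\sum_j\lambda_j[h(W_j+Y)-h(Y)]\\&\ge\sum_j\lambda_j[h(W_j)-h(Y_j)]\ \ge\ \rho\,[h(W)-h(Y)].\end{aligned}$$

Since $h(W)>h(Y)$, we obtain $\sigma\ge\rho$.

*Step 2: choosing the weights.* Let $\nu=\sum_Y\alpha_Y\mu(Y)$ be the point of least Euclidean norm in the convex hull of the vectors $\mu(Y)$. Then $\langle\nu,\mu(Y)\rangle\ge\|\nu\|^2$ for every $Y$. Put

$$\nu_*=\max_j\nu_j,\qquad\rho=\max\{0,\|\nu\|^2-\nu_*\}.$$

For every $k$ and $Y$ we have $\sum_{j\ne k}\nu_j\mu_j(Y)\ge\rho$. Step 1, with the $k$-th weight set to zero, shows that $(\nu,\rho)$ satisfies (4) at $W$. Its cost is

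$$\sum_j\nu_j-\rho\le\sum_j\nu_j(1-\nu_j)+\nu_*\le\frac{K-1}4+\nu_*(2-\nu_*)\le c.$$

*Step 3: combining solutions.* Put $p_Y=\tau\alpha_Y/(h(W)-h(Y))$, with $\tau>0$ chosen so that $\sum_Yp_Y=1$. Then

$$\tau=h(W)-\sum_Yp_Yh(Y),\qquad\tau\nu_k=h(W_k)-\sum_Yp_Yh(Y_k).$$

Average the inductive solutions for the subspaces $Y$ with weights $p_Y$, and add $\tau(\nu,\rho)$ at $W$. The result satisfies (4). Its cost is at most $c\tau+c\sum_Yp_Yh(Y)=c\,h(W)$.

If $W_k\subseteq Z$, the right side of (9) is nonpositive. Otherwise its left side is at least

$$\tau\nu_k+\sum_Yp_Y[h(Y_k)-h(Z)]=h(W_k)-h(Z).$$

This proves the claim. ∎

## Appendix E: Proof of Theorem IV.3

Choose distinct $t_0,t_1,\dots,t_K\in\mathbb F_q$. Take plane instances with $D=K$ and $j(k)=k$. Let $\mathcal I_0$ be aligned. In $\mathcal I_1$, set $s_1=t_1$ and $s_k=t_0$ for $k\ge2$.

Both instances are proper. Lemma 1 gives rank equivalence and $C_{\rm lin}(\mathcal I_0)\le2$. Theorem IV.2 and (6) give $C_{\rm lin}(\mathcal I_1)\le(K+1)/2$.

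For the lower bound, take a linear code for $\mathcal I_1$ with parameters $L,N$. Since user $k$ decodes, there are $L\times L$ matrices $\Psi_{ki}$ such that

$$a_k+s_kb_k+\sum_{i\ne k}\Psi_{ki}(a_i+t_kb_i)$$

is a linear function of $X$. Put

$$\Psi_{kk}=\mathbf I,\qquad\Psi=(\Psi_{ki}),\qquad\mathbf T=\mathrm{diag}(t_k\mathbf I),\qquad\mathbf S=\mathrm{diag}((s_k-t_k)\mathbf I).$$

These $KL$ linear forms have coefficient matrix $[\,\Psi\mid\mathbf T\Psi+\mathbf S\,]$. Its column space $G\subseteq\mathbb F_q^{KL}$ satisfies $\dim G\le N$.

The space $G+\mathbf TG$ contains the columns of $\mathbf S$, which span coordinate blocks $2,\dots,K$. It also contains the first block column of $\Psi$, whose top block is $\mathbf I$. Hence $G+\mathbf TG=\mathbb F_q^{KL}$, and $\mathbf T$ induces a surjection $G\to\mathbb F_q^{KL}/G$.

The first block column of $\mathbf S$ is zero. The kernel of this surjection therefore contains the first $L$ columns of $\Psi$, which are independent. Thus

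$$\dim G-L\ge KL-\dim G,$$

and $N/L\ge(K+1)/2$.

A rank-based linear scheme must then assign rate at least $(K+1)/2$ to $\mathcal I_0$, where $C\le C_{\rm lin}\le2$. Theorem IV.2 gives the upper bound on the factor. ∎
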